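# Minimax robust inference for partially linear models with a diverging number of endogenous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust scores are used in instrumental variable regression in the hope of beating two-stage least squares (2SLS) under non-Gaussian errors. We determine how much of this gain can be guaranteed when the first stage is restricted only through its first two moments. The structural error is independent of the instruments, has a regular symmetric density, and needs no moments. For $q$ centred, bounded instruments with $q^3/n\to0$ and a bounded first-stage noise-to-signal ratio, we find the exact asymptotic minimax risk of every linear contrast. We approach it with estimators that do not use the error density. Under a finite error variance, 2SLS is minimax exactly when the noise-to-signal ratio of the contrast is at least the Stein discrepancy of the error. For one covariate and Laplace errors, this means a first-stage coefficient of determination $\rho^2\le0.8$. For one standardized covariate, one instrument and unimodal errors of tail index $\alpha<2$, uniform consistency is possible if and only if $n\rho^{4/\alpha}\to\infty$.

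**Keywords** Partially linear model · Endogenous covariates · Robust estimation · Minimax risk · Stein discrepancy

**Mathematics Subject Classification** 62G35 · 62G20 · 62C20

## 1 Introduction

Consider a response $Y_i$ and covariates $X_i\in\mathbb R^p$ and $U_i\in[0,1]$, linked by the partially linear model

$$Y_i=X_i^T\beta+g(U_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

The observations are independent and identically distributed, and $\beta$ and $g$ are unknown. The covariate $X$ is endogenous, and we observe instruments $Z\in\mathbb R^q$ with

$$X=\Gamma Z+e,\qquad E(e\mid Z,U)=0.\tag{2}$$

Both dimensions $p\le q$ may grow with $n$.

Liu, Zhao and Yang (2021) fitted (1) and (2) by combining a least squares first stage with penalized least absolute deviation (LAD) regressions. One of their aims was to be more robust than the least squares procedure of Lin et al. (2015). This aim goes back to the two-stage LAD estimators of Amemiya (1982) and Powell (1983). Hansen et al. (2010) and Cattaneo et al. (2012) obtained efficiency gains from non-Gaussian errors, and Poirier (2017) derived efficiency bounds under independence restrictions. Sølvsten (2020) Winsorized the structural residuals and proved minimax optimality within a class of estimators. Klooster and Zhelonkin (2024) and Jiao (2026) give recent outlier-resistant procedures.

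When the pair $(\varepsilon,e)$ is jointly independent of $Z$, a robust score gains as much as it does in ordinary regression. However, the validity of an instrument concerns $\varepsilon$ alone. Model (2) allows the instrument to act mainly on units with large errors, which are the units that a robust score discounts. To our knowledge, the precision that can be guaranteed in this situation has not been determined.

We answer this question with the dependence between $e$ and $\varepsilon$ left unrestricted. Liu et al. (2021) state that the two errors are independent. We drop that assumption, since it would make $X$ uncorrelated with an integrable $\varepsilon$, and their own simulations take $e$ proportional to $\varepsilon$. We keep their growth condition $q^3/n\to0$, but we do not assume sparsity or study variable selection.

Our results are a counterpart of the theory of Huber (1964), with a least favourable first stage in place of a least favourable error law. Firstly, we obtain the exact asymptotic minimax risk over all estimators. Secondly, we characterize when 2SLS attains it, which can happen even if the error density is known and far from Gaussian. When the Stein discrepancy of the error is finite, one poorly instrumented direction makes 2SLS nearly minimax for every coefficient. Lastly, for unimodal errors with power tails and infinite variance, we find the instrument strength needed for consistency. With Cauchy errors and one covariate, the concentration parameter must grow faster than $\sqrt n$.

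Section 2 solves the variational problem for the optimal score. Section 3 gives the minimax theorems, and Sect. 4 describes the estimators. Section 5 evaluates the bounds for common error laws. All proofs are in the Appendix.

## 2 Optimal score identification

Fix $B\ge1$, a positive definite matrix $\Pi$ and a positive semidefinite matrix $\Omega$. We use the following conditions.

- **(C1)** The error $\varepsilon$ is independent of $(Z,U)$. Its density $f$ is symmetric, positive and locally Lipschitz, with $I(f)=\int f'^2/f<\infty$.
- **(C2)** $U$ is independent of $Z$. The function $g$ is $B$-Lipschitz and $|g|\le B$.
- **(C3)** $EZ=0$, the matrix $\Sigma=EZZ^T$ is nonsingular, and $Z^T\Sigma^{-1}Z\le B^2q$ almost surely.
- **(C4)** $\Gamma\Sigma\Gamma^T\succeq\Pi$ and $\operatorname{Cov}(e)\preceq\Omega$.

Condition (C1) covers the Gaussian, Laplace and all Student laws. Symmetric errors, bounded instruments and independence of $Z$ and $U$ are also assumed by Liu et al. (2021). Condition (C4) bounds the first-stage signal from below and its noise from above. Let $\mathcal P=\mathcal P(f,\Pi,\Omega)$ be the class of all models (1)–(2) satisfying (C1)–(C4) with the given $f$.

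For a function $h$, we write $Eh$, $\|h\|$ and $\operatorname{sd}(h)$ for the mean, $L^2$ norm and standard deviation of $h(\varepsilon)$. Let $\mathcal H$ be the space of odd, locally absolutely continuous $\psi$ with $\|\psi\|+\|\psi'\|<\infty$. Let $\mathcal W$ be the space of even smooth functions with compact support, and put $Aw=-(fw)'/f$.

To motivate the main definition, take $p=q=1$, $Z=\pm1$, $\Gamma=1$, $g=0$ and $\operatorname{Var}(e)\le r^2$. The first-stage slope among units with error $\varepsilon$ is $w(\varepsilon)=E(ZX\mid\varepsilon)$. It satisfies $Ew=1$ and $\operatorname{sd}(w)\le r$. The estimating equation $\sum_iZ_i\psi(Y_i-X_ib)=0$ has sandwich standard deviation $\|\psi\|/|E(w\psi')|$, and $E(w\psi')$ can be as small as $E\psi'-r\operatorname{sd}(\psi')$. We therefore define the *effective error scale* $\sigma_f(r)$ by

$$\frac1{\sigma_f(r)}=\sup_{0\ne\psi\in\mathcal H}\frac{E\psi'-r\operatorname{sd}(\psi')}{\|\psi\|},\qquad r\ge0.\tag{3}$$

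**Theorem 1** *Under (C1), $\sigma_f$ is finite, positive, continuous and nondecreasing, and $\sigma_f(0)=I(f)^{-1/2}$.*

*(i) For $r>0$ the supremum in (3) is attained, and*

$$\frac1{\sigma_f(r)}=\inf\{\|Aw\|:\ w\in\mathcal W,\ Ew=1,\ \operatorname{sd}(w)<r\}.\tag{4}$$

*(ii) Let $w$ be even and locally absolutely continuous, with $Ew=1$, $\operatorname{sd}(w)=r$ and $\psi=Aw\in\mathcal H$. If $w+\lambda\psi'$ is constant for some $\lambda\ge0$, then $\psi$ attains (3) and $\sigma_f(r)=1/\|\psi\|$.*

Problem (4) selects the least favourable first stage. A functional of the same form appears in the variational formula of Ball et al. (2003) for the Fisher information of a marginal density.

Next, let $\sigma^2=E\varepsilon^2\in(0,\infty]$. When $\sigma<\infty$, define

$$\tau(x)=\frac1{f(x)}\int_x^\infty yf(y)\,dy,\qquad S=\Big\|\frac{\tau}{\sigma^2}-1\Big\|\in[0,\infty].$$

These are the Stein kernel and the standardized Stein discrepancy, familiar from normal approximation (Stein 1986; Ledoux et al. 2015; Courtade et al. 2019). We have $E\tau=\sigma^2$, and $S=0$ only for Gaussian errors.

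For general $f$, put $G(T)=E\min(\varepsilon^2/T^2,1)$. For $m>1$, let $a(m)$ be the unique solution of $G(T)=1/m$. This is the usual norming constant for a sum of $m$ independent errors.

**Theorem 2** *Assume (C1).*

*(i) If $\sigma<\infty$, then $\sigma_f(r)\le\sigma$, with equality if and only if $r\ge S$.*

*(ii) $\sigma_f(r)\to\sigma$ as $r\to\infty$, whether or not $\sigma$ is finite.*

*(iii) If $f$ is unimodal and $r\ge2$, then $a(r^2/2)\le2r\,\sigma_f(r)\le a(16r^2)$.*

Thus the benefit of non-Gaussian errors disappears completely once the noise-to-signal ratio reaches $S$. If $f$ is unimodal and $P(|\varepsilon|>t)\asymp t^{-\alpha}$ with $0<\alpha<2$, part (iii) gives $\sigma_f(r)\asymp r^{2/\alpha-1}$ as $r\to\infty$.

**Remark 1** The LAD score offers no guarantee under (C1)–(C4), even with very strong instruments. Let $Z=\pm1$, $g=0$ and $X=Z\,1(|\varepsilon|>t)$. The first-stage coefficient of determination is $P(|\varepsilon|>t)$, which can be any number in $(0,1)$. For $|\beta|<t$, the signs of $Y$ and $\varepsilon$ agree. Hence the population LAD regression of $Y$ on $Z$, or on $\Gamma Z$, has coefficient zero for every such $\beta$. This reflects the known fact that quantile methods depend on a density-weighted first stage (Alejo et al. 2021).

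## 3 Minimax estimation for model parameters

We now let $p,q,\Pi,\Omega$ depend on $n$, subject to one more condition.

- **(C5)** The density $f$ and the constant $B$ are fixed, $q^3/n\to0$, and $\Omega\preceq\bar r^2\Pi$ for a fixed $\bar r<\infty$.

Write $|\delta|_\Pi=(\delta^T\Pi\delta)^{1/2}$, and define $|\delta|_\Omega$ in the same way. For $c\ne0$, put

$$s(c)=\max_{\delta\ne0}\ \frac{c^T\delta}{|\delta|_\Pi}\ \sigma_f\!\left(\frac{|\delta|_\Omega}{|\delta|_\Pi}\right).\tag{5}$$

Let $\mathcal N$ be standard normal. Let $\ell\ge0$ be any bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. The estimators $\hat\beta_J$ and matrices $\hat{\mathcal I}_J$ below are defined in Sect. 4. They use $J$ score functions and do not depend on $f$, $\Pi$ or $\Omega$.

**Theorem 3** *Assume (C1)–(C5), and let $c=c_n\ne0$ be arbitrary.*

*(i) With the infimum taken over all estimators $\hat\theta$,*

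$$\lim_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}E_P\,\ell\!\left(\frac{\sqrt n(\hat\theta-c^T\beta)}{s(c)}\right)=E\ell(\mathcal N).$$

*(ii) The estimators $\hat\beta_J$ approach this bound:*

$$\lim_{J\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}E_P\,\ell\!\left(\frac{\sqrt n\,c^T(\hat\beta_J-\beta)}{s(c)}\right)=E\ell(\mathcal N).$$

*(iii) For each sufficiently large fixed $J$, along every sequence of models in $\mathcal P$,*

$$\frac{\sqrt n\,c^T(\hat\beta_J-\beta)}{(c^T\hat{\mathcal I}_J^{-1}c)^{1/2}}\ \xrightarrow{d}\ \mathcal N.$$

*If $(\varepsilon,e)$ is jointly independent of $Z$, then $\hat{\mathcal I}_J$ may be replaced by $I_J\Gamma\Sigma\Gamma^T$, where the constants $I_J$ increase to $I(f)$.*

The lower bound holds even if $f$, $g$ and the law of $Z$ are known and $\operatorname{Cov}(e\mid Z)$ is constant. Part (iii) shows that the same estimators still approach the full Fisher information gain under joint independence.

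**Corollary 1** *Assume (C1)–(C5) and $\sigma<\infty$. The 2SLS estimator of Sect. 4 is asymptotically normal, and its largest asymptotic standard deviation over $\mathcal P$ is $s_0(c)=\sigma(c^T\Pi^{-1}c)^{1/2}$.*

*(i) We have $s(c)\le s_0(c)$, with equality if and only if*

$$c^T\Pi^{-1}\Omega\Pi^{-1}c\ \ge\ S^2\,c^T\Pi^{-1}c.$$

*(ii) If the largest eigenvalue $r_{\max}^2$ of $\Pi^{-1}\Omega$ exceeds $S^2$, then for every $c$,*

$$s(c)^2\ge\big(1-S^2/r_{\max}^2\big)\,s_0(c)^2.$$

For $p=1$, put $\rho^2=\Pi/(\Pi+\Omega)$. Part (i) says that 2SLS is minimax exactly when $\rho^2\le1/(1+S^2)$. Part (ii) applies even to a strongly instrumented coefficient whose covariate is uncorrelated with the poorly instrumented direction.

The next theorem is nonasymptotic, so it allows the instruments to weaken with $n$. It concerns the Stage 1 estimator $\tilde\beta_T$ of Sect. 4, computed from $n$ observations.

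**Theorem 4** *Assume (C1)–(C4), and let $\bar r\ge2$.*

*(i) Suppose $\Omega\preceq\bar r^2\Pi$ and $T\ge\max\{a((200\bar r)^2),\,200B\bar r\}$. For each $\gamma\in(0,1)$ there is a constant $C$, depending only on $B$ and $\gamma$, with the following property. If $n\ge C\bar r^2q^3$, then under every $P\in\mathcal P$, with probability at least $1-\gamma$,*

$$|\tilde\beta_T-\beta|_\Pi\le C\,\frac{T}{\bar r}\sqrt{\frac pn}.$$

*(ii) Suppose $f$ is unimodal, $\Omega\succeq\bar r^2\Pi$ and $n\ge\bar r^2p^2$. For every estimator $\hat\beta$ there is $P\in\mathcal P$ under which, with probability at least $1/7$,*

$$|\hat\beta-\beta|_\Pi\ge\frac{a(\bar r^2/2)}{23\,\bar r}\sqrt{\frac pn}.$$

**Corollary 2** *Let $p=q=1$, $\Pi=\rho_n^2$ and $\Omega=1-\rho_n^2$, with $\rho_n\to0$. Let $f$ be a fixed unimodal density satisfying (C1), with $P(|\varepsilon|>t)\asymp t^{-\alpha}$ for some $0<\alpha<2$. Then $\beta$ can be estimated consistently, uniformly over $\mathcal P$, if and only if $n\rho_n^{4/\alpha}\to\infty$.*

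The classical strong-instrument condition $n\rho_n^2\to\infty$ is therefore insufficient for these errors, although they are symmetric, have a known law and are independent of the instrument.

## 4 Iterative algorithms

Write $\bar E$ for the average over the block of observations in use. Let $\psi_t(x)=\max\{-t,\min(x,t)\}$ be the Huber score, and put

$$M(D,V)=(D^TV^{-1}D)^{-1}D^TV^{-1}.$$

An estimator is set to zero if a required inverse does not exist.

For Theorem 3, let $\omega=q^3/n$, $m=\lceil n\omega^{1/4}\rceil$ and $T=\omega^{-1/16}$. The three stages use disjoint blocks of sizes $m$, $m$ and $n-2m$.

**Stage 1.** Put $\hat M=M(\bar EZX^T,\bar EZZ^T)$ and

$$F_t(b)=b+\hat M\,\bar E\{Z\psi_t(Y-X^Tb)\}.$$

Start from $b^0=\hat M\bar E(ZY)$. Let $k_0$ be the smallest nonnegative integer with $2^{k_0}T\ge\max_i|Y_i-X_i^Tb^0|$. Apply $F_t$ successively for $t=2^{k_0}T,\dots,4T,2T$, and then apply $F_T$ a further $\lceil\log n\rceil$ times. Call the result $\tilde\beta_T$.

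**Stage 2.** Divide $[0,1]$ into $\lceil\sqrt m\rceil$ equal cells. On each cell, let $\tilde g$ be a median of the residuals $Y_i-X_i^T\tilde\beta_T$, truncated to $[-B,B]$. Set $\tilde g=0$ on empty cells.

**Stage 3.** Enumerate the positive rationals as $\lambda_1,\lambda_2,\dots$, and let $\phi(x)=(\sin\lambda_1x,\dots,\sin\lambda_Jx)^T$. With $\hat\varepsilon=Y-X^T\tilde\beta_T-\tilde g(U)$, compute

$$\hat D=\bar E\{\phi'(\hat\varepsilon)\otimes Z\}X^T,\qquad \hat V=\bar E\phi(\hat\varepsilon)\phi(\hat\varepsilon)^T\otimes\bar EZZ^T,$$

$$\hat\beta_J=\tilde\beta_T+M(\hat D,\hat V)\,\bar E\{\phi(\hat\varepsilon)\otimes Z\},\qquad \hat{\mathcal I}_J=\hat D^T\hat V^{-1}\hat D.$$

Taking the single score $\phi(x)=x$ in Stage 3 gives 2SLS with response $Y-\tilde g(U)$. This is the estimator in Corollary 1.

Stage 1 adapts the modified-residual iteration of Huber (1981). Lowering the threshold gradually keeps the iterates in a region where the error contracts, so no bound on $\beta$ is needed. Stage 3 follows the moment-based approach to adaptation of Newey (1988); see also Hansen et al. (2010) and Poirier (2017).

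## 5 Numerical results

The values in this section come from closed forms, without simulation.

### 5.1 Laplace errors

Let $f(x)=e^{-|x|}/2$. Then $\sigma^2=2$, $I(f)=1$, $\tau(x)=1+|x|$ and $S=1/2$. In ordinary regression LAD halves the variance of least squares. With one endogenous covariate, no estimator improves on the worst-case risk of 2SLS unless $\rho^2>4/5$.

The remaining range can be solved explicitly. For $k>0$, put $C_k=(k+1)^2/\{k(k+2)\}$ and

$$w(x)=C_k\Big(1-\frac{e^{-k|x|}}{k+1}\Big),\qquad \psi(x)=Aw(x)=C_k\operatorname{sign}(x)\big(1-e^{-k|x|}\big).$$

Then $Ew=1$ and $w+\psi'/\{k(k+1)\}=C_k$. Since $Ee^{-k|\varepsilon|}=1/(k+1)$, Theorem 1(ii) gives

$$r^2=\frac1{(k+2)^2(2k+1)},\qquad \sigma_f(r)^2=\frac{(k+2)^2(2k+1)}{2(k+1)^3}.$$

The optimal score becomes linear as $k\to0$. It tends to the LAD score only as $\rho^2\to1$.

**Table 1** Minimax variance factor for Laplace errors and one covariate

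| $\rho^2$ | $\le0.800$ | 0.926 | 0.964 | 0.988 | 0.997 | 1 |
|---|---|---|---|---|---|---|
| $k$ | 0 | 0.5 | 1 | 2 | 4 | $\infty$ |
| $\sigma_f^2$ | 2 | 1.85 | 1.69 | 1.48 | 1.30 | 1 |

With several covariates, suppose $r_{\max}^2=9$, which corresponds to a smallest squared canonical correlation of $0.1$. By Corollary 1(ii), 2SLS then has minimax efficiency at least $35/36$ for every contrast.

### 5.2 Student errors

For the $t_\nu$ law with $\nu>2$, we have $\tau(x)=(\nu+x^2)/(\nu-1)$. If $\nu>4$, this gives $S^2=2/\{(\nu-1)(\nu-4)\}$. With one covariate, 2SLS is therefore minimax exactly when

$$\rho^2\le\frac{(\nu-1)(\nu-4)}{(\nu-2)(\nu-3)}.$$

The thresholds for $\nu=5,6,10$ are $2/3$, $5/6$ and $27/28$. For $2<\nu\le4$ a strict gain is always possible, but it vanishes as $\rho\to0$. For $\nu<2$, Corollary 2 applies with $\alpha=\nu$.

## Appendix. Proof of theorems

Write $j(r)$ for the right side of (3). For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

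The estimators are equivariant under invertible linear maps of $X$ and of $Z$, and (5) is invariant when $c,\Pi,\Omega$ are transformed accordingly. In the upper bounds we may therefore assume $\Sigma=I_q$, $\Gamma\Gamma^T=I_p$ and $\bar r\ge2$. Then

$$|\delta|_\Pi\le|\delta|,\qquad|\delta|_\Omega\le\bar r|\delta|,\qquad E(X^T\delta)^2\le2\bar r^2|\delta|^2,\qquad|Z|\le B\sqrt q.\tag{6}$$

**Proof of Theorem 1** Since $f$ is continuous and positive, cutting off and mollifying shows that odd smooth functions with compact support are dense in $\mathcal H$ for the norm $\|\psi\|+\|\psi'\|$. Let $w$ be even and locally absolutely continuous, with $\|w\|+\|Aw\|<\infty$. Integration by parts and density give $E(w\psi')=E(\psi Aw)$ for all $\psi\in\mathcal H$. If also $Ew=1$ and $\operatorname{sd}(w)\le r$, then

$$E\psi'-r\operatorname{sd}(\psi')\le E(w\psi')=E(\psi Aw)\le\|\psi\|\,\|Aw\|,\tag{7}$$

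so $j(r)\le\|Aw\|$.

Taking $w=1$ gives $j(r)\le I(f)^{1/2}$. Equality holds at $r=0$ because $\mathcal H$ is dense among odd square integrable functions. The Huber score with a large threshold shows that $j(r)>0$. As a supremum of nonincreasing affine functions, $j$ is nonincreasing, convex and lower semicontinuous. It is therefore continuous on $[0,\infty)$.

Under the hypotheses of (ii), both inequalities in (7) are equalities for $\psi=Aw$. This proves (ii).

For (i), let $\kappa$ be the infimum in (4). Rescaled cutoffs of the constant function are feasible, so $\kappa<\infty$. By (7), $\kappa\ge j(r)>0$. Every $w\in\mathcal W$ satisfies

$$|Ew|\le\max\{\operatorname{sd}(w)/r,\ \|Aw\|/\kappa\},$$

since otherwise $w/Ew$ would contradict the definition of $\kappa$.

Thus $(w-Ew,Aw)\mapsto Ew$ is a well-defined linear functional of norm at most one for this maximum norm. Extend it by the Hahn–Banach theorem to pairs consisting of an even mean-zero function and an odd function in $L^2(f)$. We obtain an even $h$ with $Eh=0$ and an odd $\psi$ such that

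$$r\|h\|+\kappa\|\psi\|\le1,\qquad Ew=E(hw)+E(\psi Aw)\quad(w\in\mathcal W).$$

The identity also holds for odd test functions, by parity. Hence

$$\int(1-h)fw=-\int\psi\,(fw)'$$

for all smooth $w$ with compact support. Mollification extends this to Lipschitz $w$ with compact support, because $f$ and $f'$ are locally bounded. Taking $w=\chi/f$ for a test function $\chi$ shows that $\psi'=1-h$ in the sense of distributions.

So $\psi$ has a version in $\mathcal H$, with $E\psi'=1$ and $\operatorname{sd}(\psi')=\|h\|$. Its ratio in (3) is $(1-r\|h\|)/\|\psi\|\ge\kappa$. This proves both (4) and attainment. □

**Proof of Theorem 2** (i) The score $\psi(x)=x$ gives $j(r)\ge1/\sigma$. If $r\ge S$, apply (7) with $w=\tau/\sigma^2$. Here $Aw(x)=x/\sigma^2$, so $j(r)\le1/\sigma$.

Suppose $r<S$. Then some $h\in\mathcal W$ satisfies

$$E\{(1-\tau/\sigma^2)h\}>r\operatorname{sd}(h).$$

Otherwise, using both $h$ and $-h$, we would have $|E\{(1-\tau/\sigma^2)h\}|\le r\|h\|$ on $\mathcal W$, which forces $S\le r$.

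Put $\varphi(x)=\int_0^xh$. Integration by parts gives $E\{\varepsilon\varphi(\varepsilon)\}=E(\tau h)$. As $t\downarrow0$, the ratio in (3) at $x+t\varphi(x)$ equals

$$\frac1\sigma\Big[1+t\big\{Eh-r\operatorname{sd}(h)-E(\tau h)/\sigma^2\big\}+O(t^2)\Big].$$

This exceeds $1/\sigma$ for small $t>0$.

(ii) Normalize a maximizer $\psi$ of (3) by $E\psi'=1$. Since $j(r)>0$, we have $\|\psi'-1\|<1/r$, and also $\sigma_f(r)\ge\|\psi\|$. As $r\to\infty$, these maximizers converge pointwise to $x$, because they vanish at zero and $f$ is locally bounded below. Fatou's lemma gives $\liminf\sigma_f(r)\ge\sigma$. Part (i) supplies the reverse bound when $\sigma<\infty$.

(iii) For the upper bound, take $T=a(16r^2)$. Then $P(|\varepsilon|>T)\le1/(16r^2)$, so the Huber score satisfies $E\psi_T'-r\operatorname{sd}(\psi_T')\ge1/2$. Also $\|\psi_T\|=T/(4r)$. Hence $j(r)\ge2r/T$.

For the lower bound, take $T=a(r^2/2)$. By Khinchine's theorem (Feller 1971, Sect. V.9), a symmetric unimodal $\varepsilon$ is uniform on $[-L,L]$ given a positive random variable $L$. Put

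$$b(L)=\min(L^2/T^2,1),\qquad\mu=Eb(L),\qquad w_L(x)=\frac{2b(L)}{\mu}\Big(1-\frac{|x|}L\Big)\quad(|x|\le L).$$

Since $|\varepsilon|\le L$, we have $\mu\ge G(T)=2/r^2$. The inequalities $b^2\le b$, $b/L\le1/T$ and $b/L^2\le1/T^2$ then yield

$$Ew_L(\varepsilon)=1,\qquad Ew_L(\varepsilon)^2\le\frac{2r^2}3,\qquad Ew_L'(\varepsilon)^2\le\frac{2r^2}{T^2},\qquad|w_L'|\le\frac{r^2}T.\tag{8}$$

Because $w_L(\pm L)=0$, integration by parts given $L$ shows that

$$E\psi'-r\operatorname{sd}(\psi')\le E(w_L\psi')=-E(w_L'\psi)\le\sqrt2\,r\|\psi\|/T.$$

Thus $2r\sigma_f(r)\ge T$. □

The lower bound in Theorem 3 rests on the following construction.

**Lemma 1** *Let $w,v\in\mathcal W$. For $t$ near zero there are laws $Q_t$ of a triple $(Y,X_1,Z_1)$ with these properties.*

*(a) $Z_1$ is a uniform sign, and $Y-tX_1$ has density $f$ and is independent of $Z_1$.*

*(b) $E(X_1\mid Z_1)=\theta_tZ_1$ and $\operatorname{Var}(X_1\mid Z_1)=v_t$ for constants $\theta_t,v_t$. As $t\to0$, $\theta_t\to Ew$ and $v_t\to\operatorname{sd}(w)^2+\|v\|^2$.*

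*(c) The family is differentiable in quadratic mean at zero, with Fisher information $\|Aw\|^2$.*

*Proof* Under $Q_0$, let $Y\sim f$, let $Z_1$ and $\xi$ be uniform signs, and take all three independent. Put $u_{z\xi}=zw+\xi v$ and $X_1=u_{Z_1\xi}(Y)$.

For small $t$, the map $y\mapsto y-tu_{z\xi}(y)$ is an increasing diffeomorphism, equal to the identity outside a fixed compact interval. Its inverse $y_t^{z\xi}$ satisfies, uniformly in $x$,

$$y_t^{z\xi}(x)=x+tu_{z\xi}(x)+O(t^2),\qquad(y_t^{z\xi})'(x)=1+tu_{z\xi}'(x)+O(t^2).$$

Under $Q_0$, the variable $V_t=Y-tX_1$ has conditional density

$$f_t(x\mid z)=\frac12\sum_{\xi=\pm1}f\big(y_t^{z\xi}(x)\big)\,(y_t^{z\xi})'(x)$$

given $Z_1=z$. Define $dQ_t/dQ_0=\Lambda_t=f(V_t)/f_t(V_t\mid Z_1)$. This gives (a).

At every $Y$ where $f$ is differentiable,

$$f(V_t)=f(Y)-tX_1f'(Y)+o(t),$$

$$f_t(V_t\mid Z_1)=f(Y)-tX_1f'(Y)+tZ_1(fw)'(Y)+o(t).$$

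Hence $\Lambda_t=1+tZ_1Aw(Y)+o(t)$ almost surely. Moreover, $\Lambda_t=1$ when $Y$ lies outside the compact interval, and $f$ is positive and Lipschitz near that interval. So $|\Lambda_t-1|\le C|t|$, and dominated convergence gives (c).

Reversing the signs of $(Y,Z_1,\xi)$ preserves $Q_0$ and $\Lambda_t$, and it reverses the sign of $X_1$. Under $Q_t$, the conditional mean of $X_1$ is therefore odd in $Z_1$ and its conditional variance is even. The limits in (b) follow because $X_1$ is bounded and $\Lambda_t\to1$ uniformly. □

**Proof of Theorem 3** *Step 1: the lower bound.* Let $\delta_n$ attain (5), with $|\delta_n|_\Pi=1$, and put $r_n=|\delta_n|_\Omega$. Then $s(c)=(c^T\delta_n)\sigma_f(r_n)$. It suffices to consider subsequences along which $r_n\to r\in[0,\bar r]$.

Take $g=0$, let $U$ be uniform, and let $Z$ have independent uniform signs as coordinates. Let $\iota$ be the first coordinate vector of $\mathbb R^q$. Since $q\ge p$, there is a matrix $\Gamma_0$ with $\Gamma_0\Gamma_0^T=\Pi$ and $\Gamma_0^T\delta_n=\iota$. Fix $\eta>0$.

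Suppose first that $r>0$. By slightly enlarging a near-minimizer of (4), we find $w\in\mathcal W$ with

$$\theta:=Ew>1,\qquad\operatorname{sd}(w)<r,\qquad\|Aw\|\le(1+\eta)/\sigma_f(r).$$

Choose any $v\in\mathcal W$ with $\operatorname{sd}(w)^2+\|v\|^2<r^2$. This freedom lets the noise come arbitrarily close to its bound in (C4). Take $(Y,X_1,Z_1)\sim Q_t$ from Lemma 1, independently of $U,Z_2,\dots,Z_q$.

Put $\nu=\Omega\delta_n/r_n^2$. The matrix $\Omega-r_n^2\nu\nu^T$ is positive semidefinite and annihilates $\delta_n$. Let $\zeta$ be an independent centred Gaussian vector with this covariance, and set

$$X=\theta\Gamma_0Z+\nu(X_1-\theta Z_1)+\zeta.$$

Then $\delta_n^TX=X_1$. So (1), (2) and (C1)–(C3) hold with

$$\beta=t\delta_n,\qquad\Gamma=\theta\Gamma_0+(\theta_t-\theta)\nu\iota^T,\qquad e=\nu(X_1-\theta_tZ_1)+\zeta.$$

We have $\operatorname{Cov}(e\mid Z)=\Omega-(r_n^2-v_t)\nu\nu^T$. Since $|\nu^Tb|\le|b|_\Omega/r_n$, we also have

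$$|\Gamma^Tb|\ge\big(\theta-|\theta_t-\theta|\,\bar r/r_n\big)|b|_\Pi\qquad(b\in\mathbb R^p).$$

Thus (C4) holds for all large $n$ and all $|t|<t_0$, where $t_0>0$ does not depend on $n$.

If $r=0$, use instead $X=\Gamma_0Z$ and $Y=tZ_1+\varepsilon$. This location family is differentiable in quadratic mean, with information $I(f)=\sigma_f(0)^{-2}$.

In both cases the data are a randomization, not depending on $t$, of a sample from a fixed one-parameter family. Its information $i$ satisfies $0<i\le(1+\eta)^2/\sigma_f(r)^2$. An estimator $\hat\theta$ defines $\hat t=\hat\theta/(c^T\delta_n)$, and

$$\frac{\sqrt n(\hat\theta-c^T\beta)}{s(c)}=\frac{\sqrt n(\hat t-t)}{\sigma_f(r_n)}.$$

The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) states that, for such a family and any bowl-shaped loss $\ell_0$,

$$\liminf_n\sup_{|t|<t_0}E_t\,\ell_0\{\sqrt n(\hat t-t)\}\ge E\ell_0(i^{-1/2}\mathcal N).$$

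Randomized estimators are covered by appending an independent uniform variable to each observation. Eventually $\sigma_f(r_n)\le(1+\eta)\sigma_f(r)$, so the lower limit of the minimax risk is at least $E\ell\{\mathcal N/(1+\eta)^2\}$. Now let $\eta\downarrow0$.

*Step 2: the information in $J$ scores.* Let $j_J$ be the supremum in (3) restricted to the span of the components of $\phi$. The union of these spans is dense in $\mathcal H$. To see this, extend an odd smooth function with compact support periodically, with period $2\pi k$ for a large integer $k$. Its sine series has rational frequencies and converges uniformly together with its derivative. The periodic extensions converge in $\mathcal H$ to the original function as $k\to\infty$.

Thus the continuous functions $j_J$ increase to $j$. By Dini's theorem, given $\eta>0$, we have $j_J\ge j/(1+\eta)$ on $[0,\bar r]$ for all large $J$. Fix such a $J$, and take any sequence of models in $\mathcal P$, standardized as in (6). Define

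$$D=E\{\phi'(\varepsilon)\otimes Z\}X^T,\qquad V=E\phi(\varepsilon)\phi(\varepsilon)^T\otimes I_q,\qquad\mathcal I=D^TV^{-1}D.$$

The eigenvalues of $V$ are positive and do not depend on $n$, because the sines are linearly independent.

Let $\psi=b^T\phi\ne0$, let $\delta\ne0$, and put $u=\Gamma^T\delta/|\delta|$. Independence of $\varepsilon$ and $Z$, together with $EZe^T=0$, gives

$$(b\otimes u)^TD\delta=|\delta|E\psi'+E\big[\{\psi'(\varepsilon)-E\psi'\}(u^TZ)(e^T\delta)\big]\ge|\delta|E\psi'-|\delta|_\Omega\operatorname{sd}(\psi').$$

The left side is at most $\|\psi\|(\delta^T\mathcal I\delta)^{1/2}$. Optimizing over $\psi$ with $E\psi'\ge0$ yields

$$(\delta^T\mathcal I\delta)^{1/2}\ge\max\Big\{|\delta|_\Pi\,j_J\big(|\delta|_\Omega/|\delta|_\Pi\big),\ |\delta|\,j_J(\bar r)\Big\}.$$

Since $\|D\|$ is bounded by (6), the eigenvalues of $\mathcal I$ stay between positive constants. Furthermore,

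$$(c^T\mathcal I^{-1}c)^{1/2}=\max_{\delta\ne0}\frac{c^T\delta}{(\delta^T\mathcal I\delta)^{1/2}}\le(1+\eta)s(c).\tag{9}$$

If $(\varepsilon,e)$ is independent of $Z$, then $D=E\phi'\otimes\Gamma^T$ and $\mathcal I=I_J\Gamma\Sigma\Gamma^T$, with $I_J=j_J(0)^2\uparrow I(f)$.

*Step 3: the preliminary estimators.* From now on, $\delta=\beta-\tilde\beta_T$ and $d=g-\tilde g$. Theorem 4(i), whose proof does not use the present theorem, applies with $\Pi=\Gamma\Gamma^T$ because $T\to\infty$ and $q^3/m\to0$. It gives $|\delta|^2=O_p(T^2q/m)$, so

$$\sqrt{nq}\,|\delta|^2=O_p(\omega^{1/8})=o_p(1).\tag{10}$$

We claim that $\|d\|_U^2:=\int d^2\,dP_U=o_p(1)$. Fix $t>0$, let $\pi=P(0<\varepsilon<t)>0$, and condition on the first block. Call a cell good if its probability is at least $m^{-3/4}$ and the conditional probability of $|X^T\delta|>t$ in that cell is at most $\pi/2$. By Markov's inequality, the other cells have total probability at most

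$$\lceil\sqrt m\rceil m^{-3/4}+\frac{4\bar r^2|\delta|^2}{\pi t^2}=o_p(1).$$

Let $u$ lie in a good cell, and let $m$ be so large that $B/\sqrt m\le t$. A residual in this cell exceeds $g(u)+3t$ with probability at most $(1-\pi)/2$. The same bound holds for falling below $g(u)-3t$. The cell contains at least $m^{1/4}/2$ observations with probability tending to one. Chebyshev's inequality therefore gives $P(|d(u)|>3t)\to0$, uniformly over good cells. Since $|d|\le2B$ and $t$ is arbitrary, the claim follows.

*Step 4: the linear expansion.* Let $E_*$ denote expectation given the first two blocks. Note that $\hat\varepsilon=\varepsilon+d(U)+X^T\delta$. Put $D_*=E_*\hat D$ and $V_*=E_*\phi(\hat\varepsilon)\phi(\hat\varepsilon)^T\otimes I_q$. Chebyshev's inequality in the Frobenius norm gives

$$\|\hat D-D_*\|+\|\hat V-V_*\|=O_p(q/\sqrt n).$$

The functions $\phi,\phi',\phi''$ are bounded. For unit vectors $u$ and $v$, independence of $Z$ and $U$ and (6) give

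$$E_*\big[|v^TZ|\,|u^TX|\,\{|d(U)|+|X^T\delta|\}\big]\le C\big(\|d\|_U+\sqrt q\,|\delta|\big).$$

The right side is $o_p(1)$ by Step 3, so $\|D_*-D\|=o_p(1)$. Likewise $\|V_*-V\|\le C(\|d\|_U+|\delta|)=o_p(1)$. With $M_*=M(D_*,V_*)$, the eigenvalue bounds of Step 2 now imply

$$\|M(\hat D,\hat V)-M_*\|=O_p(q/\sqrt n),\qquad\|M_*-M(D,V)\|+\|\hat{\mathcal I}_J-\mathcal I\|=o_p(1).$$

Let $\xi=\bar E\{\phi(\varepsilon+d(U))\otimes Z\}$. Its summands are conditionally centred, and $|\xi|=O_p(\sqrt{q/n})$. Taylor expansion around $\hat\varepsilon$ gives

$$\bar E\{\phi(\hat\varepsilon)\otimes Z\}=\xi+\hat D\delta+R,\qquad|R|\le C\sqrt q\,\bar E(X^T\delta)^2=o_p(n^{-1/2}),$$

where the last bound uses (10). Since $M(\hat D,\hat V)\hat D=I_p$ and $q^3/n\to0$,

$$\sqrt n\,c^T(\hat\beta_J-\beta)=\sqrt n\,c^TM_*\xi+o_p(|c|).$$

Conditionally on the first two blocks, $c^TM_*\xi$ is an average of $n-2m\sim n$ independent centred terms. They are bounded by $O_p(\sqrt q\,|c|)$ and have variance $c^T\mathcal I^{-1}c+o_p(|c|^2)$. The Lindeberg theorem proves (iii).

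The sequence of models was arbitrary. So (9) bounds the upper limit of the maximal risk by $E\ell\{(1+\eta)\mathcal N\}$. Together with Step 1, this proves (i) and (ii). □

**Proof of Corollary 1** Repeat Step 4 with $\phi(x)=x$. The scalar factor in $\hat V$ cancels, $M_*=\Gamma$ and $R=0$. The summands are $(c^T\Gamma Z)\{\varepsilon+d(U)\}$, with conditional variance $|c|^2\{\sigma^2+o_p(1)\}$. The two factors are conditionally independent, the first is bounded by $B\sqrt q\,|c|$, and $|d|\le2B$. Hence the Lindeberg condition holds. In the original coordinates the asymptotic variance is $\sigma^2c^T(\Gamma\Sigma\Gamma^T)^{-1}c$, whose maximum over $\mathcal P$ is $s_0(c)^2$.

For the remaining claims, take coordinates with $\Pi=I_p$ and $|c|=1$. Then

$$s(c)=\max_{|\delta|=1}(c^T\delta)\,\sigma_f(|\delta|_\Omega)\le\sigma.$$

Equality holds exactly when $\delta=c$ is a maximizer and $\sigma_f(|c|_\Omega)=\sigma$. By Theorem 2(i), this is equivalent to $|c|_\Omega\ge S$, which proves (i).

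For (ii), let $u$ be a unit leading eigenvector of $\Omega$ with $u^Tc\ge0$. Rotating $c$ towards $u$ through an angle of at most $\arcsin(S/r_{\max})$ gives a unit vector $\delta$ with $u^T\delta\ge S/r_{\max}$. Then $|\delta|_\Omega\ge S$, so $s(c)\ge\sigma\,c^T\delta\ge\sigma(1-S^2/r_{\max}^2)^{1/2}$. □

**Proof of Theorem 4** (i) Use the standardization (6). The variable $\varepsilon^\circ=\varepsilon+g(U)$ is independent of $Z$, and the choice of $T$ gives

$$G^\circ:=E\min\{(\varepsilon^\circ/T)^2,1\}\le2G(T)+2B^2/T^2\le(100\bar r)^{-2}.$$

For $\delta=\beta-b$, the identity $\hat M\bar EZX^T=I_p$ yields

$$\beta-F_t(b)=\hat M\{\Delta_t(\delta)-\xi_t\},\tag{11}$$

where

$$\xi_t=\bar E\{Z\psi_t(\varepsilon^\circ)\},\qquad\Delta_t(\delta)=\bar E\big[Z\{X^T\delta-\psi_t(\varepsilon^\circ+X^T\delta)+\psi_t(\varepsilon^\circ)\}\big].$$

We first bound $\Delta_t$. The term in braces has absolute value at most $|X^T\delta|$. It vanishes if both $|\varepsilon^\circ|$ and $|X^T\delta|$ are at most $t/2$. Put $K=64B\bar r^2\sqrt q$. Whenever $t\ge T$ and $|\delta|\le t/(2K)$, it follows that $|\Delta_t(\delta)|\le(W_1+W_2)|\delta|$, where

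$$W_1=\sup_{|u|=|v|=1}\bar E\big\{|v^TZ|\,|u^TX|\,1(|\varepsilon^\circ|>T/2)\big\},\qquad W_2=B\sqrt q\sup_{|u|=1}\bar E(2|u^TX|-K)_+.$$

Since $P(|\varepsilon^\circ|>T/2)\le4G^\circ$, independence and the Cauchy–Schwarz inequality bound the population version of $W_1$ by $(8\bar r^2G^\circ)^{1/2}\le1/32$. Since $(2|x|-K)_+\le x^2/K$, the population version of $W_2$ is also at most $1/32$.

Both empirical processes consist of Lipschitz functions of linear forms, and these functions vanish at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) bound their expected uniform deviations by

$$4\big(E|Z|^2|X|^2/n\big)^{1/2}\qquad\text{and}\qquad8B\big(qE|X|^2/n\big)^{1/2},$$

respectively. Each is at most $12B\bar rq/\sqrt n$.

Next we bound $\xi_t$ uniformly in $t\ge T$. Condition on the $\varepsilon_i^\circ$ and order the observations by decreasing $|\varepsilon_i^\circ|$. The ratio of $\psi_t(\varepsilon_i^\circ)/t$ to $\psi_T(\varepsilon_i^\circ)/T$ lies in $[0,1]$ and is nonincreasing in $i$. Summation by parts bounds $|\xi_t|/t$ by the largest norm of a partial sum of the terms $Z_i\psi_T(\varepsilon_i^\circ)/(nT)$. Doob's inequality gives

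$$E\sup_{t\ge T}|\xi_t/t|^2\le4qG^\circ/n.$$

Direct variance calculations give

$$E|\Gamma\xi_T|^2=pT^2G^\circ/n,\qquad E|\xi_T|^2=qT^2G^\circ/n,$$

$$E\|\bar EZX^T-\Gamma^T\|_F^2+E\|\bar EZZ^T-I_q\|_F^2\le3B^2\bar r^2q^2/n.$$

The map $M$ is Lipschitz in the operator norm near $(\Gamma^T,I_q)$, with an absolute constant, and $M(\Gamma^T,I_q)=\Gamma$. Apply Markov's inequality to all these bounds, and take $n\ge C\bar r^2q^3$ with $C$ large. With probability at least $1-\gamma$,

$$\|\hat M-\Gamma\|\le q^{-1/2},\qquad W_1+W_2\le\frac18,\qquad\sup_{t\ge T}\frac{|\xi_t|}t\le\frac1{16K},$$

and

$$|\hat M\xi_T|\le|\Gamma\xi_T|+q^{-1/2}|\xi_T|\le C_1\frac T{\bar r}\sqrt{\frac pn},\tag{12}$$

where $C_1$ depends only on $\gamma$.

On this event $\|\hat M\|\le2$. By (11), for all $t\ge T$ and all $b$,

$$|\beta-b|\le\frac t{2K}\quad\Longrightarrow\quad|\beta-F_t(b)|\le\frac{|\beta-b|}4+|\hat M\xi_t|\le\frac t{4K}.\tag{13}$$

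For $t\ge2^{k_0}T$, no residual of $b^0$ is truncated, so $F_t(b^0)=b^0$. We may therefore regard the iteration as starting at a dyadic level so large that the hypothesis of (13) holds. By induction it holds at every later step. The final $\lceil\log n\rceil$ steps give

$$|\beta-\tilde\beta_T|\le\frac T{2Kn}+\frac43|\hat M\xi_T|.$$

Together with (12) and (6), this proves (i).

(ii) Take $\Pi=I_p$, $g=0$ and $T=a(\bar r^2/2)$. Let $L$ and $w_L$ be as in (8), with $r=\bar r$. Let $Z$ consist of independent uniform signs, let $U$ be uniform, and take $Z$, $U$ and $(L,\varepsilon)$ independent. Write $\bar Z$ for the first $p$ coordinates of $Z$.

Let $\beta\in\{-\eta,\eta\}^p$, where $\eta=T/(8\bar r\sqrt n)$. By (8) and $n\ge\bar r^2p^2$,

$$|\beta^T\bar Z|\,|w_L'|\le\bar rp/(8\sqrt n)\le1/8.$$

Hence $y\mapsto y-(\beta^T\bar Z)w_L(y)$ is an increasing bijection of $[-L,L]$. Define $Y$ and $X$ by

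$$Y-(\beta^T\bar Z)w_L(Y)=\varepsilon,\qquad X=\bar Zw_L(Y).$$

Then (1) holds. Given $(Z,L)$, the density of $Y$ on $[-L,L]$ is

$$\frac{1-(\beta^T\bar Z)w_L'(y)}{2L}.$$

Since $w_L$ is even and $w_L'$ is odd, $w_L(Y)$ is independent of $(Z,U)$ and has the law of $w_L(\varepsilon)$. Thus (2) holds with $\Gamma=(I_p,0)$, and $\operatorname{Cov}(e)\preceq\bar r^2I_p$ by (8). All these models belong to $\mathcal P$.

Reveal $L$ to the statistician, so that $X$ is a known function of $(Y,Z,L)$. If two values of $\beta$ differ in one coordinate, the chi-square divergence for one observation is at most

$$2(2\eta)^2Ew_L'(\varepsilon)^2\le\frac1{4n}.$$

The Kullback–Leibler divergence for the whole sample is then at most $1/4$, and Pinsker's inequality bounds the total variation distance by $1/2$.

We finish with Assouad's argument. Under the uniform prior on $\{-\eta,\eta\}^p$, any estimator gets each sign wrong with probability at least $1/4$. It therefore gets at least $p/8$ signs wrong with probability at least $1/7$. On that event its error is at least $\eta\sqrt{p/8}\ge T\sqrt{p/n}/(23\bar r)$. □

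**Proof of Corollary 2** The tail condition gives $G(T)\asymp T^{-\alpha}$ and $a(m)\asymp m^{1/\alpha}$. Put $r_n^2=(1-\rho_n^2)/\rho_n^2$.

If $n\rho_n^{4/\alpha}\to\infty$, then $n/r_n^2\to\infty$. Theorem 4(i), with $\bar r=r_n$ and the smallest permitted $T$, gives a uniform error of order $O_p(\rho_n^{-2/\alpha}n^{-1/2})=o_p(1)$.

Conversely, apply Theorem 4(ii) with $\bar r=\min(r_n,\sqrt n)\le1/\rho_n$. Under some model in $\mathcal P$, with probability at least $1/7$, the error is at least a constant multiple of

$$\min\big\{r_n^{2/\alpha}n^{-1/2},\ n^{1/\alpha-1/2}\big\}.$$

Since $\alpha<2$, this tends to zero only if $n\rho_n^{4/\alpha}\to\infty$. □
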